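# The price of positivisation in quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Positivisation splits an integrand $f$ into terms $v_j(f)$ of constant sign and samples each term separately. Owen and Zhou proposed smooth functions $v_j$, so that quasi-Monte Carlo would remain accurate. We ask how smooth they have to be. For every Lipschitz $v$ and fixed dimension $d\ge2$ we find, up to logarithmic factors, the least worst-case error of a nonadaptive linear $n$-point rule for $\int v(f)$, over all $f$ of Hardy–Krause variation at most 1. It is determined by the $d$'th modulus of smoothness of $v$, and one point set attains it for all $v$. For the positive part it is $n^{-1/2-1/(2d)}$. The rate $n^{-1+\epsilon}$ is attainable exactly when $v$ has essentially $(d+1)/2$ derivatives. Lattice rules, Halton points and digital nets in a prime base need $d$ derivatives. For root mean squared error, $d/2$ derivatives are necessary, and they suffice for scrambled nets. In all three settings the partition of Owen and Zhou is optimal, up to logarithmic factors, among partitions with the same small overlap.

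KEY WORDS: discrepancy, Hardy–Krause variation, importance sampling, kinks, partition of identity

## 1 Introduction

Our subject is the estimation of $\int f(x)q(x)\,dx$, for a density $q$ and an integrand $f$ of mixed sign, through the identity
$$\int f(x)q(x)\,dx=\sum_{j=1}^r\int v_j(f(x))\,q(x)\,dx.\tag{1}$$
Here $\sum_jv_j(z)=z$ and no $v_j$ changes sign. Owen & Zhou (2000) call this a semi-definite partition of the identity. Each term can be given its own importance sampling density, and then the variance can approach zero.

The simplest partition is $z=z_+-z_-$. Its kinks are a threat to quasi-Monte Carlo (QMC) sampling, and so Owen and Zhou suggested the hyperbolic partition
$$v_\pm(z)=z/2\pm\sqrt{\eta+z^2/4},\qquad\eta>0.\tag{2}$$
They did not analyze it. How much accuracy does a kink cost, how much smoothness restores it, and could another partition improve on (2)?

We answer these questions up to logarithmic factors, in fixed dimension $d\ge2$, for the worst $f$ in the unit ball of Hardy–Krause variation. On that ball QMC integrates $f$ itself at nearly the rate $n^{-1}$. To integrate $v(f)$ at that rate by way of the Koksma–Hlawka inequality, one needs $v$ to have $d$ derivatives. Lattices, digital nets and Halton points do need that many. The true requirement, however, is $(d+1)/2$ derivatives, and other point sets meet it. For the kink in $d=3$, the classical constructions have worst-case error at least of order $n^{-1/3}$, IID points achieve $n^{-1/2}$, and the optimum is $n^{-2/3}$.

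### 1.1 Outline

Section 2 defines the errors, gives an example of failure, and decomposes $v(f)$ by scale. Section 3 proves lower bounds for all nonadaptive linear rules. Section 4 constructs points that match the deterministic bound for every Lipschitz $v$ at once. Section 5 treats classical and scrambled points. Section 6 optimizes over partitions and collects the rates in Table 1.

### 1.2 Background

Owen (2005) shows that kinks can have infinite variation when $d\ge3$. Basu & Owen (2016) give sufficient conditions for a composition to have finite variation. Our Lemma 1 uses Faà di Bruno's formula as they do.

Other work on nonsmooth integrands assumes something about the set where smoothness fails. Examples are the Koksma–Hlawka inequality of Brandolini, Colzani, Gigante & Travaglini (2013), the scrambled net rates of He & Wang (2015), and the smoothness of low order ANOVA terms in Griebel, Kuo & Sloan (2010). For affine $f$ and $v(z)=z_+$, the problem is one of approximating zonoids, where Matoušek (1996) obtains the rate $n^{-1/2-3/(2d)}$ up to logarithms. We assume nothing about the zero set of $f$.

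The closest work in method is Bansal & Jiang (2025). They thin a large point set using sub-Gaussian signs, and bound the mean squared error for each fixed integrand. Lemma 5 is their construction, started from a grid. Our lower bound uses the mixed norm argument of Bohnenblust & Hille (1931). The pigeonhole argument in Section 5.1 is classical, and Pillichshammer & Sonnleitner (2020) show that lattices are similarly poor for convex sets.

What is new, to our knowledge, is a matching pair of bounds for each outer function $v$. The threshold $(d+1)/2$, its separation from the threshold for classical points, and the optimality of (2) follow from them.

## 2 Positivisation with QMC points

Throughout, $c$ and $C$ are positive constants that depend only on $d$ unless we say otherwise. Integrals are over $[0,1]^d$.

### 2.1 Variation and error

A grid is a product of $d$ finite subsets of $[0,1]$, each containing 0. On a grid, $f$ has a unique expansion $f(x)=\sum_{y\le x}c_y$ over grid points $y$. The Hardy–Krause variation $V(f)$, anchored at 0, is the supremum over grids of $\sum_{y\ne0}|c_y|$. Put $\|f\|=|f(0)|+V(f)$. Then $\|f\|_\infty\le\|f\|$. Also $\|fg\|\le\|f\|\,\|g\|$, because a product of orthant indicators is an orthant indicator.

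Let $u$ be a nonempty set of coordinates. Take the mixed difference of $f$ across $\prod_{i\in u}(a_i,b_i]$, holding the other coordinates at $x_i$. It equals the sum of those $c_y$ with $a_i<y_i\le b_i$ for $i\in u$ and $y_i\le x_i$ otherwise. This gives the following fact.

**(D)** Mixed differences in the coordinates $u$, across disjoint boxes, have absolute values summing to at most $V(f)$.

An $n$-point rule is $Q(g)=\sum_{k=1}^na_kg(X_k)$, with real weights. Its points and weights may be random and may depend on $v$, but not on $f$. Write $\operatorname{err}(g)=Q(g)-\int g$. For equal weights $1/n$, the Koksma–Hlawka inequality is $|\operatorname{err}(g)|\le D\,V(g)$, where $D$ is the discrepancy over all axis-parallel boxes (Aistleitner & Dick 2015). For deterministic and random rules respectively, define
$$e(Q,v)=\sup_{V(f)\le1}|\operatorname{err}(v\circ f)|,\qquad e_2(Q,v)=\sup_{V(f)\le1}\big(E\operatorname{err}(v\circ f)^2\big)^{1/2}.$$

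Importance sampling adds a factor. Suppose a map $T$ carries the uniform distribution on $[0,1]^d$ to the sampling density $p$. Then a term of (1) becomes $\int w\cdot v(f\circ T)$, with $w=(q/p)\circ T$. We rename $f\circ T$ as $f$. Our lower bounds take $w=1$. Our upper bounds hold for all integrands
$$g=w\cdot\big(v\circ f-v(f(0))\big),\qquad V(f)\le1,\quad\|w\|\le1.\tag{3}$$
The omitted part $v(f(0))w$ is an ordinary integrand of bounded variation. Let $\bar e$ and $\bar e_2$ be the worst errors over the class (3). For equal weights, $e\le\bar e$ and $e_2\le\bar e_2$.

### 2.2 Failure of simple positivisation

**Example 1** *Let $d=2$, $n\ge2$, and take the lattice $X_k=(k/n,ka/n)\bmod1$ with $\gcd(a,n)=1$. By the pigeonhole principle there are nonzero integers $\nu_1,\nu_2$ with $|\nu_i|\le\sqrt n$ and $\nu_1+a\nu_2\equiv0\pmod n$. Let*
$$f(x)=\frac{\cos(2\pi\nu_1x_1)-\cos(2\pi\nu_2x_2)}{4(|\nu_1|+|\nu_2|)}.$$

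Here $V(f)=1$, $\int f=0$, and $f$ vanishes at every $X_k$. The rule is therefore exact for $f$. It also returns 0 for $f_+$, although
$$\int f_+=\frac1{\pi^2(|\nu_1|+|\nu_2|)}\ge\frac1{2\pi^2\sqrt n}.$$
Taking the positive part has created an interaction between the coordinates that the lattice cannot see.

### 2.3 Decomposition by scale

Let $\Delta^d_\tau v(z)=\sum_{k=0}^d(-1)^{d-k}\binom dkv(z+k\tau)$. The $d$'th modulus of smoothness is
$$\omega(h)=\omega_v(h)=\sup\{|\Delta_\tau^dv(z)|:z\in\mathbb R,\ 0<\tau\le h\}.$$
We use these standard facts (DeVore & Lorentz 1993). First, $\omega(\lambda h)\le(1+\lambda)^d\omega(h)$ and $\omega(h)\le h^d\|v^{(d)}\|_\infty$. Second, $\omega(h)\le2^{d-1}h$ when $v$ is 1-Lipschitz. Third, for $\phi\in C^l(\mathbb R)$, $h>0$ and $0\le k\le l\le d$,
$$\|\phi^{(k)}\|_\infty\le C\big(h^{-k}\|\phi\|_\infty+h^{l-k}\|\phi^{(l)}\|_\infty\big).\tag{4}$$

**Lemma 1** *Let $V(f)\le1$, and let $\phi$ be $C^d$ on $J=[f(0)-1,f(0)+1]$. Then $V(\phi\circ f)\le C\max_{1\le k\le d}\sup_J|\phi^{(k)}|$.*

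**Proof:** Fix a grid and a grid point $y\ne0$, and let $u=\{i:y_i>0\}$. The coefficient of $\phi\circ f$ at $y$ is a mixed difference across the $|u|$-dimensional grid cell with upper corner $y$. Let $F$ be the multilinear function on $[0,1]^u$ interpolating the values of $f$ at the corners of that cell. The coefficient equals
$$\int_{[0,1]^u}\partial^u(\phi\circ F)=\sum_\pi\int_{[0,1]^u}\phi^{(|\pi|)}(F)\prod_{B\in\pi}\partial^BF,$$
where $\pi$ runs over the partitions of the set $u$. Each $\partial^BF$ is an average of mixed differences of $f$ in the coordinates $B$. Hence $|\partial^BF|\le A_B(y_B)$, where $A_B(y_B)$ is the sum of $|c_z|$ over grid points $z$ with $z_B=y_B$. The sum of $A_B$ over all $y_B$ with positive entries is at most 1. Summing over $y$ therefore gives at most $\sup_J|\phi^{(|\pi|)}|$ for each $u$ and $\pi$. □

For $j\ge0$, let $\mathcal G_j$ be the class of functions $w\cdot(\phi\circ f)$ such that $\|w\|\le1$, $f(0)=0$, $V(f)\le1$, and $\phi\in C^d[-1,1]$ has $|\phi^{(k)}|\le2^{jk}$ for $0\le k\le d$. By Lemma 1,
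$$\|G\|_\infty\le1\quad\text{and}\quad\|G\|\le C2^{jd}\qquad\text{for }G\in\mathcal G_j.\tag{5}$$

**Lemma 2** *Let $v$ be 1-Lipschitz. An equal weight rule with discrepancy $D$ satisfies*
$$\bar e(Q,v)\le C\big(D+\omega(D^{1/d})\big).\tag{6}$$
*Moreover, for $n=2^m$, every $g$ of the form (3) can be written*
$$g=\sum_{j=0}^mb_jG_j+R,\tag{7}$$
*with $G_j\in\mathcal G_j$, $\|R\|_\infty\le C/n$, $0\le b_0\le C$, and $0\le b_j\le C\omega(2^{-j})$ for $j\ge1$.*

**Proof:** Let $U$ be the mean of $d$ independent $U(0,1)$ variables. For $0<h\le1$ form the Steklov mean
$$v_h(z)=\sum_{k=1}^d(-1)^{k+1}\binom dkE\,v(z+khU).$$
Then $v-v_h=(-1)^dE\Delta^d_{hU}v$. The $d$'th derivative of $E\,v(z+khU)$ is $(kh/d)^{-d}\Delta^d_{kh/d}v(z)$. Thus
$$\|v-v_h\|_\infty\le\omega(h),\qquad\|v_h^{(d)}\|_\infty\le Ch^{-d}\omega(h),\qquad\|v_h'\|_\infty\le C.$$
Applying (4) to $v_h'$ with step 1 gives $\|v_h^{(k)}\|_\infty\le C(1+h^{-d}\omega(h))$ for $1\le k\le d$.

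For (6), take $h=D^{1/d}$. Replacing $v\circ f$ by $v_h\circ f$ in (3) changes the error by at most $2\omega(h)$. By Lemma 1 the new integrand has variation at most $C(1+\omega(h)/D)$, and the Koksma–Hlawka inequality applies.

For (7), write
$$v=v_1+\sum_{j=1}^m(v_{2^{-j}}-v_{2^{1-j}})+(v-v_{1/n}).$$
By (4), the $j$'th term of the sum has $k$'th derivative at most $C2^{jk}\omega(2^{-j})$, for $0\le k\le d$. The function $v_1(f(0)+z)-v(f(0))$ and its first $d$ derivatives are bounded by $C$ on $[-1,1]$. The last term is at most $\omega(1/n)\le C/n$. □

## 3 Lower bounds

Put $K_N=\min(N^d,n)$. The two quantities that govern the problem are
$$\Phi_n(v)=\frac1n\max_{1\le N\le n}\omega(1/N)\sqrt{NK_N},\qquad\Psi_n(v)=\frac1n\max_{1\le N\le n}\omega(1/N)\sqrt{K_N},$$
with $N$ an integer.

Call $\chi(x)=\prod_i\chi_i(x_i)$ an *$N$-product* if each $\chi_i$ is complex valued with $|\chi_i|\le1$, and every set $\{\pm\operatorname{Re}\chi_i>\theta\}$ or $\{\pm\operatorname{Im}\chi_i>\theta\}$ with $\theta>0$ is a union of at most $N$ intervals. The factors may be step functions with $N$ steps, or exponentials $\exp(2\pi\mathrm i\nu x)$ with integer $|\nu|<N$. The next lemma says that a rule which is accurate for $v(f)$ must be accurate for all such products.

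**Lemma 3** *For continuous $v$ and any $N$-product $\chi$, we have $e(Q,v)\ge c\,\omega(1/N)\,|\operatorname{err}(\chi)|$. For a random rule and a fixed $\chi$, we have $e_2(Q,v)\ge c\,\omega(1/N)(E|\operatorname{err}(\chi)|^2)^{1/2}$.*

**Proof:** Let $A=A_1\times\dots\times A_d$, where each $A_i$ is a union of at most $N$ intervals. For $u\subseteq\{1,\dots,d\}$ and $0<\tau\le1/(2dN)$, put
$$f_u(x)=z+\tau\sum_{i\in u}1_{A_i}(x_i).$$
Then $V(f_u)\le1$, and
$$\sum_u(-1)^{d-|u|}\,v\circ f_u=\Delta^d_\tau v(z)\,1_A.\tag{8}$$
Indeed, (8) is clear on $A$. If $x_i\notin A_i$, then the terms with and without $i$ cancel. Taking errors in (8), and then the supremum over $z$ and $\tau$, gives
$$2^de(Q,v)\ge\omega(1/(2dN))\,|\operatorname{err}(1_A)|.$$
Now write the positive and negative parts of $\operatorname{Re}\chi_i$ and $\operatorname{Im}\chi_i$ as integrals over $\theta\in(0,1)$ of indicators of level sets. This shows that $|\operatorname{err}(\chi)|\le4^d\sup_A|\operatorname{err}(1_A)|$. For random rules, use Minkowski's inequality in both steps. □

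One can choose $A$ with $V(1_A)\ge N^d$. So (8) also shows that $V(v\circ f)$ is bounded over $V(f)\le1$ only if $\omega(h)=O(h^d)$. This is the sense in which the Koksma–Hlawka inequality requires $d$ derivatives.

**Theorem 1** *Let $v$ be continuous. Every deterministic $n$-point rule has $e(Q,v)\ge c\,\Phi_n(v)$. Every random $n$-point rule has $e_2(Q,v)\ge c\,\Psi_n(v)$.*

**Proof:** Fix $N\le n$. We first select $N$ disjoint intervals on the first axis and $N'\le N$ on each other axis, with three properties:

- they form $K=N(N')^{d-1}\ge K_N$ product cells;
- the cells have a common volume $\gamma\ge c/n$;
- the expected number of cells containing no point of the rule is at least $K/2$.

If $N^d\le2n$, take $N'=N$ and cut each axis into $\lceil(2n)^{1/d}\rceil$ equal intervals. At least half of the resulting cubes are empty. A random choice of $N$ intervals on each axis has the third property on average, so some fixed choice has it.

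If $N^d>2n$, take $N'=\lceil(2n/N)^{1/(d-1)}\rceil\le N$. Cut the first axis into $N$ equal intervals and the others into $N'$. Then $2n\le K\le2^dn$, and all three properties hold.

Let $\alpha_k$ be the error for the indicator of cell $k=(k_1,\dots,k_d)$. Empty cells have $|\alpha_k|=\gamma$. Attaching a sign $s_{i,k_i}$ to each selected interval gives an $N$-product $\chi$ with
$$\operatorname{err}(\chi)=\sum_k\alpha_k\prod_{i=1}^ds_{i,k_i}.$$
With independent uniform signs, the mean square of this is $\sum_k\alpha_k^2$. Hence some fixed signs give $E\operatorname{err}(\chi)^2\ge\gamma^2K/2$. Lemma 3 now yields the bound for random rules.

For a deterministic rule, take random signs on axes $2,\dots,d$ only, and let
$$Y_l=\sum_{k:\,k_1=l}\alpha_k\prod_{i\ge2}s_{i,k_i}.$$
Choosing $s_{1,l}$ to be the sign of $Y_l$ gives $\operatorname{err}(\chi)=\sum_l|Y_l|$. Khintchine's inequality, applied one axis at a time, gives $EY_l^4\le3^{d-1}(EY_l^2)^2$. By Hölder's inequality, $E|Y_l|\ge c(EY_l^2)^{1/2}\ge c\gamma\sqrt{m_l}$, where $m_l$ counts the empty cells with $k_1=l$. Since $m_l\le K/N$,
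$$\sum_l\sqrt{m_l}\ge\sqrt{N/K}\sum_lm_l\ge\tfrac12\sqrt{NK}.$$
Some signs therefore give $|\operatorname{err}(\chi)|\ge c\sqrt{NK_N}/n$. Apply Lemma 3 and maximize over $N$. □

## 4 Points that attain the bound

**Theorem 2** *For each $n=2^m$, $m\ge1$, there is an equal weight $n$-point rule $Q$ such that, for every 1-Lipschitz $v$,*
$$\bar e(Q,v)\le Cm^{2d+5/2}\big(\Phi_n(v)+1/n\big).$$

A Lipschitz $v$ that is not affine has $\omega(1)>0$, and $\Phi_n(v)\ge\omega(1)/n$. Theorems 1 and 2 then determine the optimal error up to the logarithmic factor.

We will thin a fine grid. Let $L=dm$ and $\Gamma=\{0,2^{-L},\dots,1-2^{-L}\}^d$. The equal weight rule $Q_\Gamma$ has discrepancy at most $dn^{-d}$. So (6) gives
$$\bar e(Q_\Gamma,v)\le C/n.\tag{9}$$

A dyadic box of shape $\ell\in\{0,\dots,L\}^d$ is a product of intervals $[k_i2^{-\ell_i},(k_i+1)2^{-\ell_i})$. There are $S=(L+1)^d$ shapes and fewer than $2^{d(L+1)}$ boxes. Each point of $\Gamma$ lies in one box of each shape, and it is the only point of $\Gamma$ in its smallest box.

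### 4.1 Thinning the grid

**Lemma 4** *On $\Gamma$, any $G$ can be written as $\sum_B\theta_B1_B$ over dyadic boxes, with $|\theta_B|\le2^d\|G\|_\infty$ and $\sum_B|\theta_B|\le S\|G\|$.*

**Proof:** In one variable let $x^{(l)}=2^{-l}\lfloor2^lx\rfloor$, so that
$$G(x)=G(0)+\sum_{l=1}^L\big(G(x^{(l)})-G(x^{(l-1)})\big).$$
Consider a dyadic interval of length $2^{1-l}$. The $l$'th term is zero on its left half. On its right half, that term equals the increment of $G$ across the left half. Apply this expansion in every coordinate. The nonzero coefficients of any one shape $\ell\ne0$ are mixed differences across disjoint boxes, and (D) bounds their sum. □

We use Theorem 1.3 of Bansal, Dadush, Garg & Lovett (2018). Given vectors $y_k$ of Euclidean norm at most 1, it provides random signs $\varepsilon_k$ such that
$$E\exp\Big\langle\theta,\sum_k\varepsilon_ky_k\Big\rangle\le\exp(20|\theta|^2)\qquad\text{for all }\theta.\tag{10}$$

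**Lemma 5** *There is a random $n$-point subset $P\subset\Gamma$, with equal weight rule $Q_P$, for which $Z(G)=Q_P(G)-Q_\Gamma(G)$ satisfies $Ee^{\lambda Z(G)}\le e^{\lambda^2\sigma^2(G)/2}$ for all real $\lambda$ and all $G$, where*
$$\sigma^2(G)=CS^2n^{-2}\,\|G\|_\infty\min\big(\|G\|,\ n\|G\|_\infty\big).$$

**Proof:** Start from $\Gamma$ and halve the set repeatedly. When $K$ points remain, pair them arbitrarily as $(x_k,x_k')$. Apply (10) to the vectors $y_k$ with entries $(1_B(x_k)-1_B(x_k'))/\sqrt{2S}$, indexed by dyadic boxes $B$. Keep $x_k$ if $\varepsilon_k=1$, and otherwise keep $x_k'$.

If $G=\sum_B\theta_B1_B$ on the $K$ current points, then the average of $G$ changes by
$$\frac1K\sum_k\varepsilon_k\big(G(x_k)-G(x_k')\big)=\frac{\sqrt{2S}}K\Big\langle\theta,\sum_k\varepsilon_ky_k\Big\rangle.$$
Given the past, this change is sub-Gaussian with variance parameter $80S|\theta|^2/K^2$. Lemma 4 offers a representation with $|\theta|^2\le2^dS\|G\|_\infty\|G\|$. The smallest boxes around the current points offer one with $|\theta|^2\le K\|G\|_\infty^2$. The variance parameters add over the steps. Sum either bound over $K=2n,4n,\dots$. □

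### 4.2 A uniform bound

**Lemma 6** *For $0<\epsilon\le1$, there is a subset of $\mathcal G_j$ of size at most $\exp(CS^2L2^j/\epsilon)$ that approximates every member of $\mathcal G_j$ to within $\epsilon$ at all points of $\Gamma$.*

**Proof:** Let $\|f\|\le1$. Round its coefficients in Lemma 4 towards zero, to multiples of $\epsilon/S$. This changes $f$ by at most $\epsilon$ on $\Gamma$. The rounded coefficients are $\epsilon/S$ times an integer vector of $\ell_1$ norm at most $S^2/\epsilon$. There are at most $(2^{d(L+1)+1}+1)^{S^2/\epsilon}$ such vectors. After rescaling $\epsilon$, the ball $\|f\|\le1$ splits into $\exp(CS^2L/\epsilon)$ classes of diameter at most $\epsilon$ on $\Gamma$.

The functions $\phi$ in the definition of $\mathcal G_j$ are bounded by 1 and are $2^j$-Lipschitz on $[-1,1]$. They split into $\exp(C2^j/\epsilon)$ classes of diameter at most $\epsilon$. Finally,
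$$|w\,\phi(f)-\tilde w\,\tilde\phi(\tilde f)|\le|w-\tilde w|+\|\phi-\tilde\phi\|_\infty+2^j|f-\tilde f|.$$
Classify $w$ and $\phi$ at scale $\epsilon/3$ and $f$ at scale $2^{-j}\epsilon/3$. Choose one member of $\mathcal G_j$ for each combination of classes that occurs. □

**Proof of Theorem 2:** Fix $j\in\{0,\dots,m\}$ and let $\rho_j=n^{-1}\sqrt{2^j\min(2^{jd},n)}$. For $G\in\mathcal G_j$ put $G^{(0)}=0$. For $1\le i\le m$, let $G^{(i)}$ be an approximation to $G$ from Lemma 6 with $\epsilon=2^{-i}$.

The difference $H=G^{(i)}-G^{(i-1)}$ is at most $3\cdot2^{-i}$ in absolute value on $\Gamma$. By (5) it has $\|H\|\le C2^{jd}$. The proofs of Lemmas 4 and 5 involve only values on $\Gamma$, so the supremum norm there may be taken over $\Gamma$. Hence
$$\sigma^2(H)\le CS^2n^{-2}\,2^{-i}\min(2^{jd},n).$$
As $G$ varies, $H$ ranges over at most $\exp(CS^2L2^{i+j})$ functions. The expected maximum of $J$ absolute values of sub-Gaussian variables with parameter $\sigma^2$ is at most $\sigma\sqrt{2\log(2J)}$. Therefore
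$$E\max_H|Z(H)|\le CS^2L^{1/2}\rho_j.$$
The factor $2^{-i}$ in the variance has cancelled the factor $2^i$ in the entropy. Summing over $i$, and using $|Z(G-G^{(m)})|\le2/n$, we obtain
$$E\sup_{G\in\mathcal G_j}|Z(G)|\le Cm^{2d+3/2}\rho_j.$$
Some realization of $P$ must then satisfy
$$\sum_{j=0}^m\rho_j^{-1}\sup_{G\in\mathcal G_j}|Z(G)|\le Cm^{2d+5/2}.$$
This choice does not involve $v$. For any $g$ of the form (3), the decomposition (7) gives
$$|Z(g)|\le Cm^{2d+5/2}\max_jb_j\rho_j+C/n.$$
Here $b_0\rho_0\le C/n$, and $b_j\rho_j\le C\Phi_n(v)$ for $j\ge1$. Adding (9) completes the proof. □

## 5 Classical and scrambled points

### 5.1 Failure of the classical constructions

By a *classical rule* we mean the equal weight rule on any of the following (see Niederreiter 1992):

1. a shifted lattice, that is, a coset of a subgroup of order $n$ in $\mathbb R^d/\mathbb Z^d$;
2. a digital net of $n=b^m$ points in a prime base $b$;
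3. the first $n$ Halton points, in pairwise coprime bases $b_1,\dots,b_d$.

In the last two cases we allow any scrambling that permutes the base $b$ (or $b_i$) intervals of each length within each coordinate. This includes digital shifts and linear and nested scrambles.

**Theorem 3** *For continuous $v$, every classical rule has $e(Q,v)\ge c\,\omega(n^{-1/d})$, where $c$ depends only on $d$ and the bases.*

**Proof:** By Lemma 3 it suffices to find an $N$-product $\chi$ with $N=O(n^{1/d})$, $\int\chi=0$ and $|Q(\chi)|\ge1/2$.

For a lattice, there are more than $n$ characters $\exp(2\pi\mathrm i\,\nu\cdot x)$ with $0\le\nu_i\le n^{1/d}$. Two of them agree on the subgroup. Their quotient has integral zero and is constant, of modulus 1, on the coset.

For a digital net, let $l=\lfloor m/d\rfloor+1$. The first $l$ digits of the $d$ coordinates of the points lie in a subspace of $\mathbb F_b^{dl}$ of dimension at most $m<dl$. Some nonzero linear form $\lambda$ vanishes on this subspace. Then $\chi=\exp(2\pi\mathrm i\lambda/b)$ is a $b^l$-product with $\int\chi=0$ and $Q(\chi)=1$.

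For Halton points, let $N_i$ be the least power of $b_i$ that is at least $(6n)^{1/d}$, and let $M=\prod_iN_i$. The intervals of length $1/N_i$ containing coordinate $i$ of point $k$ correspond one-to-one to the residues $k\bmod N_i$. By the Chinese remainder theorem, $\exp(2\pi\mathrm ik/M)$ is a product of functions of these residues. This defines a $(\max_iN_i)$-product $\chi$ with integral zero. Since $0\le k<n\le M/6$, we have $\operatorname{Re}Q(\chi)\ge1/2$.

After a scramble, compose each $\chi_i$ with the inverse permutation of the intervals. □

Good classical rules have $D=O(n^{-1}\log^dn)$. For them, (6) matches Theorem 3 up to a logarithmic factor.

For $v(z)=z_+$ the lower bound has order $n^{-1/d}$. IID uniform points do better when $d\ge3$, by a standard argument. It is enough to consider $|f(0)|\le1$, since otherwise $f$ has constant sign. On any finite set, $f/2$ is then an absolutely convex combination of orthant indicators. Symmetrization, the contraction principle and the Vapnik–Chervonenkis bound for orthants give an expected worst-case error of $O(n^{-1/2})$ (Ledoux & Talagrand 1991).

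### 5.2 Root mean squared error

The bad integrand in Theorem 3 depends on the realized scramble. If $f$ is fixed first, scrambled nets attain the lower bound of Theorem 1 up to a logarithmic factor.

**Theorem 4** *Let $Q$ use a $(t,m,d)$-net in base 2, with $m\ge1$, under a nested uniform scramble. For every 1-Lipschitz $v$,*
$$\bar e_2(Q,v)\le C2^tm^{(d+1)/2}\big(\Psi_n(v)+1/n\big).$$

**Proof:** Let $E_l$ average a function of one variable over dyadic intervals of length $2^{-l}$. Define the Haar component $G_\ell$ by applying $E_0$ in each coordinate with $\ell_i=0$, and $E_{\ell_i}-E_{\ell_i-1}$ in the others. Write $|\ell|=\sum_i\ell_i$. By Owen (1997, 1998), $Q$ is unbiased and
$$\operatorname{Var}Q(G)\le\frac{2^t3^d}n\sum_{|\ell|>m-t}\|G_\ell\|_2^2.\tag{11}$$

Let $u=\{i:\ell_i>0\}$ be nonempty. Consider the dyadic boxes with sides $2^{1-\ell_i}$ for $i\in u$ and 1 otherwise, which have volume $2^{|u|-|\ell|}$. On each, $|G_\ell|$ is $2^{-|u|}$ times the absolute value of an average of mixed differences taken within that box. By (D), $\|G_\ell\|_1\le2^{-|\ell|}V(G)$. Also $\|G_\ell\|_\infty\le2^d\|G\|_\infty$.

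For $G\in\mathcal G_j$, the sum in (11) is therefore at most
$$C2^{jd}\sum_{|\ell|>m-t}2^{-|\ell|}\le C2^{jd}2^tm^{d-1}/n.$$
It is also at most $\|G\|_2^2\le1$. Hence $\operatorname{Var}Q(G)\le C4^tm^{d-1}n^{-2}\min(2^{jd},n)$. Now apply Minkowski's inequality to (7). □

## 6 Choosing a partition of identity

### 6.1 The cost of overlap

A smooth partition has pieces that partly cancel. We measure this by the *overlap*
$$\delta=\sup_z\Big(\sum_j|v_j(z)|-|z|\Big).$$
The simple split has $\delta=0$, and (2) has $\delta=2\sqrt\eta$.

Overlap has a cost. If every term of (1) is importance sampled with the same relative variance, and the sample sizes are optimized, then the standard deviation is proportional to $\sum_j\int|v_j(f)|q$. This exceeds $\int|f|q$ by up to $\delta$. For (2), the excess is nearly $\delta$ when $f$ vanishes outside a set of small probability. It is natural, then, to fix $\delta$ and ask for the best partition.

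**Theorem 5** *Let $v_1,\dots,v_r$ be a continuous semi-definite partition of the identity with overlap $\delta\le2^{1-d}$. Let $\kappa=\min(1/\delta,n^{1/d})$. For any $n$-point rules $Q_j$, deterministic or random respectively,*
$$\sum_je(Q_j,v_j)\ge\frac{c\,\kappa^{(d-1)/2}}n,\qquad\sum_je_2(Q_j,v_j)\ge\frac{c\,\kappa^{(d-2)/2}}n.$$
*For classical rules, $\sum_je(Q_j,v_j)\ge c\,\kappa^{d-1}/n$, with $c$ also depending on the bases.*

*For $n=2^m$, the partition (2) with $\eta=\delta^2/4$ attains these three bounds up to constants and powers of $\log n$. It does so with the rule of Theorem 2, a scrambled base 2 net with bounded $t$, and a classical rule with $D=O(n^{-1}\log^dn)$, respectively.*

**Proof:** Let $v^*$ be the sum of the nonnegative $v_j$. Since $\sum_j|v_j(z)|=2v^*(z)-z$, we have $0\le v^*(z)-z_+\le\delta/2$. At $z=-(d-1)h$, the $d$'th difference of $z_+$ with step $h$ equals $h$. That of $v^*$ is therefore at least $h-2^{d-2}\delta$.

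Take $N=\lfloor\min(2^{1-d}/\delta,\,n^{1/d})\rfloor$, so that $N\ge2^{-d}\kappa$ and $K_N=N^d$. With $h=1/N$ we get
$$\sum_j\omega_{v_j}(1/N)\ge\frac1{2N}.$$
Theorem 1 gives the first two bounds. Theorem 3 gives the third, because $\omega(n^{-1/d})\ge2^{-d}(N^d/n)\,\omega(1/N)$.

The functions $v_\pm=(z\pm\sqrt{\delta^2+z^2})/2$ are 1-Lipschitz. By scaling, $\|v_\pm^{(d)}\|_\infty\le C\delta^{1-d}$ when $\delta>0$. Hence
$$\omega(h)\le C\min\big(h,\ \delta^{1-d}h^d\big).\tag{12}$$
The first bound in (12) gives $n\Phi_n\le Cn^{(d-1)/(2d)}$ and $n\Psi_n\le Cn^{(d-2)/(2d)}$. Next use $K_N\le N^d$, with the first bound for $N\le1/\delta$ and the second for $N>1/\delta$. This gives $n\Phi_n\le C\delta^{-(d-1)/2}$ and $n\Psi_n\le C\delta^{-(d-2)/2}$. Theorems 2 and 4 now apply. For classical rules, substitute (12) into (6). □

### 6.2 Interpretation

| | $v(z)=z_+$ | $\omega(h)\asymp h^s$, $1\le s\le d$ | Threshold $s^*$ | Best partition with overlap $\delta\le2^{1-d}$ |
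|---|---|---|---|---|
| Good classical rules, $e$ | $n^{-1/d}$ | $n^{-s/d}$ | $d$ | $\kappa^{d-1}/n$ |
| Best deterministic rule, $e$ | $n^{-\frac12-\frac1{2d}}$ | $n^{-\min(1,\frac12+\frac{2s-1}{2d})}$ | $(d+1)/2$ | $\kappa^{(d-1)/2}/n$ |
| Best random rule, $e_2$ | $n^{-\frac12-\frac1d}$ | $n^{-\min(1,\frac12+\frac sd)}$ | $d/2$ | $\kappa^{(d-2)/2}/n$ |

*Table 1: Errors over $V(f)\le1$, up to logarithmic factors, for Lipschitz $v$ and fixed $d\ge2$. Here $\kappa=\min(1/\delta,n^{1/d})$.*

In each row, the error is $O(n^{-1+\epsilon})$ for all $\epsilon>0$ if and only if $\omega(h)=O(h^{s^*-\epsilon})$ for all $\epsilon>0$. Sufficiency follows by substitution in the upper bounds. Necessity follows from Theorem 3, and from taking $N=\lfloor n^{1/d}\rfloor$ in Theorem 1.

The last column bears on the choice of $\eta$. For integrands of variation at most $V_0$, rescaling replaces $\delta$ by $\delta/V_0$. So, apart from logarithmic factors, smoothing does not improve the order of the worst-case error until $\eta$ exceeds roughly $V_0^2n^{-2/d}$. When $d=2$, scrambled nets need no smoothing to achieve a root mean squared error of $O(n^{-1+\epsilon})$.

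Our lower bounds are stated for single terms of (1). Suppose that the other terms are estimated without bias and independently of that term, as in Owen and Zhou's positivised estimator. Jensen's inequality then transfers each bound to the expected worst-case error, or the root mean squared error, of the total. The bounds do not transfer when all terms share the same points and weights, because the $v_j$ then recombine. Nor do they cover methods that use the values of $f$ to build a surrogate integrand.

Finally, these are worst-case results with constants that depend on $d$. The extremal integrands are additive but oscillatory, and a fixed smooth $f$ may fare much better. We have not determined the correct powers of $\log n$. The points of Theorem 2 are thinned from a grid of size $n^{d^2}$, so they establish what is possible without being a practical construction.

## References

Aistleitner, C. & Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arith.* 167, 143–171.

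Bansal, N., Dadush, D., Garg, S. & Lovett, S. (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Proc. STOC*. arXiv:1708.01079.

Bansal, N. & Jiang, H. (2025). Quasi-Monte Carlo beyond Hardy–Krause. *Proc. SODA*. arXiv:2408.06475.

Basu, K. & Owen, A. B. (2016). Transformations and Hardy–Krause variation. *SIAM J. Numer. Anal.* 54, 1946–1966.

Bohnenblust, H. F. & Hille, E. (1931). On the absolute convergence of Dirichlet series. *Ann. of Math.* 32, 600–622.

Brandolini, L., Colzani, L., Gigante, G. & Travaglini, G. (2013). On the Koksma–Hlawka inequality. *J. Complexity* 29, 158–172.

DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Griebel, M., Kuo, F. Y. & Sloan, I. H. (2010). The smoothing effect of the ANOVA decomposition. *J. Complexity* 26, 523–551.

He, Z. & Wang, X. (2015). On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM J. Numer. Anal.* 53, 2488–2503.

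Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 55–73.

Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34, 1884–1910.

Owen, A. B. (1998). Scrambling Sobol' and Niederreiter–Xing points. *J. Complexity* 14, 466–489.

Owen, A. B. (2005). Multidimensional variation for quasi-Monte Carlo. In *Contemporary Multivariate Analysis and Design of Experiments*, 49–74. World Scientific.

Owen, A. & Zhou, Y. (2000). Safe and effective importance sampling. *J. Amer. Statist. Assoc.* 95, 135–143.

Pillichshammer, F. & Sonnleitner, M. (2020). A note on isotropic discrepancy and spectral test of lattice point sets. *J. Complexity* 58, 101441.
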